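# Safety Strips in Regularization: Mean Width without the Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Keren and Werman proposed using the variance $V_x$ of a regularized surface to build a "safety strip" that contains the true surface everywhere. The usual strips are wider than $\sqrt{V_x}$ by a factor that grows with the number of samples. This paper asks whether that factor is needed. The setting is the unit cube in $d$ dimensions, a Sobolev regularizer of order $m>d/2$, independent Gaussian errors of known variances, and arbitrary sample points chosen in advance.

For a fixed surface with a known bound on its roughness, the factor is not needed in the mean. A strip of data-dependent width is constructed that contains the whole surface with prescribed probability. For every $1\le p<\infty$, its expected $L^p$ width is at most a constant times $\|\sqrt V\|_p$. The constant does not depend on the number, positions or accuracies of the samples, and the order is optimal even for pointwise intervals. For a surface drawn from the posterior distribution a factor is needed in general. It is given by an explicit formula in $V$, which is optimal up to an additive constant in the same mean sense.

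## 1 Introduction

Regularization recovers a surface on $\Omega=[0,1]^d$ from readings $y_i$ taken at sample points $x_1,\dots,x_l$. It minimizes the cost function

$$M(f)=\sum_{i=1}^l\sigma_i^{-2}[f(x_i)-y_i]^2+\lambda S(f),$$

where $\sigma_i>0$ is the noise level at $x_i$, $\lambda>0$, and $S$ measures roughness. Keren and Werman [13] treat the cost as a probability distribution on surfaces. Its expectation $E_x$ is the minimizer, and its variance $V_x$ measures the uncertainty of the height at $x$. They suggest two uses for the variance: to surround the surface by a safety strip for avoiding collisions, and to choose the sample points by minimizing $\int V_x\,dx$.

A strip is safe only if it contains the surface at all points at once, whereas $V_x$ describes one point. This leads to two questions.

1) Suppose the surface is fixed, and it is known only that $\lambda S(f)\le1$. How thin can a safe strip be?

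2) How thin can it be if the surface is drawn from the distribution of [13]?

Both are answered here for every arrangement of sample points that determines $E$ uniquely, including clustered and nearly collinear ones. A strip is measured by the $L^p$ norm of its half-width $u$, with $1\le p<\infty$. The case $p=1$ gives half its volume. Put $W_p=\|\sqrt V\|_{L^p(\Omega)}$.

The answer to the first question is $W_p$, up to a constant factor. On average, then, covering all heights together costs only a constant more than covering each separately. The answer to the second is $\|z\sqrt V\|_p+O(W_p)$, for an explicit multiplier $z(x)$. For the volume of a thin-plate strip,

$$z(x)=\sqrt{2\log_+\big(W_1/(\lambda V_x^{3/2})\big)},\qquad \log_+=\max(\log,0).$$

The first answer rests on a simple observation. A surface of bounded roughness has few local details that rise above the noise. Where a detail is below the noise, the observed detail reveals the size of the noise, and the strip can be widened by that amount with no risk of error. A union bound is needed only over the remaining details, and their locations need not be known.

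Pointwise intervals based on $V_x$ go back to Wahba [18]. Optimal intervals for a single height were studied by Donoho [7] and Low [15]. Simultaneous bands are usually obtained from the maximum of a Gaussian process [4, 16, 19]. For kernel regression at arbitrary points, discretization and a union bound give multipliers of order $\sqrt{\log l}$, both for fixed functions [17] and for random ones [14]. Cai, Low and Ma [6] obtain adaptive bands by allowing the function to leave the band on a small set. Optimal band shapes are treated by numerical approximation in [12]. To my knowledge, the logarithm has not previously been removed from the mean width while keeping full coverage of a Sobolev ball, even on a regular grid. I also know of no earlier formula for the second question that holds for all sample sets.

Several ideas are borrowed. The scarcity of large details is the basis of wavelet thresholding [8]. The partition in Section 2 is a stopping-time construction of the kind used for Schrödinger operators [11]. The lower bounds in Sections 3 and 5 are standard testing arguments, the first as in [15].

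Section 2 builds a partition of $\Omega$ from the variance. Sections 3 and 4 answer the two questions. Section 5 shows that the logarithm returns if the width may not depend on the data, or if $p=\infty$. Section 6 applies the results to the choice of sample points.

## 2 The Variance and Its Scale

### 2.1 Some Notions of Sobolev Space

Let $m>d/2$ be real and put $s=m-d/2$. Write $|g|_Q$ for the Sobolev seminorm of order $m$ on a cube $Q$ (the Slobodeckij seminorm if $m$ is not an integer). The roughness $S$ is any quadratic form on $H^m(\Omega)$ such that

$$A^{-1}|g|_\Omega^2\le S(g)\le A\|g\|^2_{H^m(\Omega)}.$$

This includes the cubic and thin-plate functionals of [13], and the squared norms of the Matérn kernels. It is assumed that

$$\|g\|^2=\sum_i\sigma_i^{-2}g(x_i)^2+\lambda S(g)$$

vanishes only for $g=0$. For the thin plate this means that three sample points are not collinear. By compactness, $\|\cdot\|$ is then an equivalent Hilbert norm on $H^m(\Omega)$. If $h_x$ represents evaluation at $x$, then

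$$E=\sum_i\sigma_i^{-2}y_ih_{x_i},\qquad V_x=h_x(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|^2}.$$

The function $V$ is continuous and positive. It is twice the variance of [13], because the weight $e^{-M/2}$ is used here in place of $e^{-M}$.

Multiplying $f,y_i,\sigma_i$ by $\sqrt\lambda$ reduces everything to $\lambda=1$, and this is assumed in all lemmas and proofs. Positive constants $C,c$ depend only on $d,m,A$, and on $p$ in statements involving $p$. A failure probability $0<\alpha<1/2$ is fixed.

Dyadic cubes are taken half-open, with the boundary of $\Omega$ included, so that each generation partitions $\Omega$. For a cube $Q\subset\Omega$:

- $L_Q$ is its side, $|Q|$ its volume, and $Q'$ the concentric cube of half the side.
- $\chi_Q$ is a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $Q'$ and supported in the interior of $Q$.
- $T_Q$ is the $L^2(Q)$ projection onto the space $\mathcal P$ of polynomials of degree at most $\lfloor m\rfloor$.

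**Lemma 1** *Let $L=L_Q$, $\gamma=\min(s,1)/2$ and $\varepsilon>0$. On $Q$, the function $g-T_Qg$ is bounded by $CL^s|g|_Q$ and has $\gamma$-Hölder constant at most $CL^{s-\gamma}|g|_Q$. Also,*

$$\sup_Q|g|\le C\operatorname{avg}_{Q'}|g|+CL^s|g|_Q,\tag{1}$$

$$\sup_Q|g|\le C_\varepsilon\operatorname{avg}_{Q}|g|+\varepsilon L^s|g|_Q,\tag{2}$$

$$\|\chi_Qg\|_{H^m(\Omega)}\le CL^{-s}\sup_Q|g|+C|g|_Q,\tag{3}$$

$$\sum_{Q\text{ dyadic}}L_Q^{-2m}\int_Q(g-T_Qg)^2\le C|g|_\Omega^2.\tag{4}$$

*Proof.* All but (4) follow by scaling from standard facts on the unit cube [1, 10]. These are the Bramble–Hilbert inequality, the embedding $H^m\subset C^\gamma$, the compactness of $H^m\subset C^0$ for (2), and the boundedness of multiplication by a smooth cutoff for (3).

Inequality (4) is of Dorronsoro's type [9]. Subtract a polynomial of degree less than $m$, extend $g$ to $\mathbb R^d$, and write $g=\sum_{k\ge0}g_k$ in dyadic frequency bands. Then $\sum_k4^{km}\|g_k\|_{L^2}^2\le C|g|^2_\Omega$. Let $\epsilon_j(g)$ be the $L^2(\Omega)$ error of the approximation by $T_Qg$ on the cubes of side $2^{-j}$. The Bramble–Hilbert and Bernstein inequalities give

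$$\epsilon_j(g_k)\le C\min\{1,2^{(k-j)(\lfloor m\rfloor+1)}\}\|g_k\|_{L^2}.$$

Since $0<m<\lfloor m\rfloor+1$, the sequence $2^{jm}\epsilon_j(g)$ is bounded by the convolution of $2^{km}\|g_k\|_{L^2}$ with a summable sequence. Young's inequality gives (4). ∎

### 2.2 A Partition Determined by the Variance

Put $e_Q(g)=|g|_Q^2+\sum_{x_i\in Q}\sigma_i^{-2}g(x_i)^2$. The sum of $e_Q(g)$ over disjoint cubes is at most $C\|g\|^2$.

**Lemma 2** *There is a constant $c_0>0$ such that if $\operatorname{avg}_Q\sqrt V<c_0L_Q^s$, then $\sup_Qg^2\le CL_Q^{2s}e_Q(g)$ for all $g$.*

*Proof.* On $Q'$ one has $|g|\le\|\chi_Qg\|\sqrt V$. By (3),

$$\operatorname{avg}_{Q'}|g|\le Cc_0\Big(\sup_Q|g|+L_Q^se_Q(g)^{1/2}\Big).$$

Substitute this into (1), and take $c_0$ small enough to absorb the supremum. ∎

Call a dyadic cube *tight* if it satisfies the hypothesis of Lemma 2, and *loose* otherwise. All sufficiently small cubes are loose.

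Suppose $\Omega$ is tight. The *cells* are the maximal dyadic cubes that have a loose child. They form a finite partition of $\Omega$. Every cell is tight, since a loose cell would have a parent with a loose child. Let $\rho(x)$ be the side of the cell containing $x$.

**Lemma 3** *If $\Omega$ is tight, then $V_x\le C\rho(x)^{2s}$, $\|\rho^s\|_p\le CW_p$, and*

$$\int_\Omega g^2\rho^{-2m}\le C\|g\|^2\quad\text{for all }g.\tag{5}$$

*Proof.* Lemma 2, applied to a cell $Q$, gives the first claim. Since $2s+d=2m$, it also gives $L_Q^{-2m}\int_Qg^2\le Ce_Q(g)$, and summing over the cells proves (5). Jensen's inequality on the loose child gives $\int_QV^{p/2}\ge cL_Q^{sp}|Q|$. Summing this proves the second claim. ∎

## 3 The Case of a Fixed Surface

Let $y_i=f(x_i)+\sigma_i\xi_i$, with independent standard normal $\xi_i$. A *strip* assigns to each $x$ an interval of half-width $u(x)$, depending measurably on $x$ and the data. It is *safe* if, for every $f$ with $\lambda S(f)\le1$, it contains the entire graph of $f$ with probability at least $1-\alpha$.

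**Theorem 3.1** *(a) There is a safe strip $E\pm u$, constructed from the functions $E$ and $V$, such that for every $1\le p<\infty$,*

$$\sup_{\lambda S(f)\le1}\big(\mathbb E_f\|u\|_p^p\big)^{1/p}\le C\sqrt{\log(1/\alpha)}\;W_p .$$

*The constant $C$ depends only on $d,m,A,p$.*

*(b) Every safe strip satisfies $(\mathbb E_0\|u\|_p^p)^{1/p}\ge\frac14(1-2\alpha)^2W_p$ at $f=0$. This holds even if coverage is required only at each point separately.*

Write

$$E=f-b+\eta,\qquad \eta=\sum_i\sigma_i^{-1}\xi_ih_{x_i}.$$

The bias $b$ is not random. It satisfies $(b,g)=S(f,g)$ for all $g$, where $S(\cdot,\cdot)$ is the bilinear form of $S$. Hence $\|b\|\le1$. If a linear functional $\varphi$ is represented by $h$, then $\varphi(\eta)$ is centered normal with

$$\operatorname{Var}\varphi(\eta)=\sum_i\sigma_i^{-2}h(x_i)^2\le\|\varphi\|^2.\tag{6}$$

### 3.1 Construction of the Strip

Assume for now that $\Omega$ is tight. Let $\mathcal T$ consist of the cells and all their dyadic ancestors. For $R\in\mathcal T$, let $r_R$ be the least number for which

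$$G_R=\{x\in R:\rho(x)\le r_R\}$$

fills at least half of $R$. Then also $\rho\ge r_R$ on at least half of $R$.

Let $\Pi_R$ be the $L^2(G_R)$ projection onto $\mathcal P$. It fits a polynomial to the better sampled half of $R$. For a cell $Q$ it equals $T_Q$.

The Remez inequality [5] says that $\sup_R|P|\le C\sup_G|P|$ for $P\in\mathcal P$ and any measurable $G\subset R$ with $|G|\ge|R|/4$. Applying it to the half of $G_R$ on which $|\Pi_Rg|$ is smallest gives

$$\sup_R|\Pi_Rg|^2\le\frac C{|R|}\int_{G_R}g^2.\tag{7}$$

Let $R^+$ be the parent of $R$. Define the *detail* $\Delta_R$, the *class* $j=j(R)$ and the *noise scale* $\tau_R$ by

$$\Delta_R=\Pi_R-\Pi_{R^+},\qquad \max(r_R,r_{R^+})=2^{-j}L_R,\qquad\tau_R=2^{-jm}L_R^s.$$

For $R=\Omega$ the terms involving $R^+$ are omitted. The class is a nonnegative integer, since no cell in $R^+$ is larger than $R$. Let $n(R)$ be the number of cubes of $\mathcal T$ that have the same class as $R$ and side at least $L_R$.

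The size of the observed detail is $D_R=\sup_R|\Delta_RE|$. Take $K=C_1\sqrt{\log(1/\alpha)}$, with a sufficiently large $C_1=C_1(d,m,A)$. Set $w_\Omega=K\tau_\Omega$, and for $R\ne\Omega$,

$$w_R=\min\Big\{D_R+K\tau_R\sqrt{1+j(R)},\ \ K\tau_R\sqrt{1+j(R)+\log n(R)}\Big\}.\tag{8}$$

For $x$ in the cell $Q$, the half-width is

$$u(x)=|E-T_QE|(x)+K\rho(x)^s+\sum_{R\in\mathcal T,\ R\ni x}w_R.\tag{9}$$

### 3.2 Signal and Noise in the Details

Put

$$N_R=\sup_R|\Delta_R\eta|,\qquad\theta_R=\sup_R|\Delta_R(f-b)|,\qquad a_R=\theta_R/L_R^s.$$

The numbers $\theta_R$ are not random, and $|N_R-\theta_R|\le D_R\le N_R+\theta_R$.

**Lemma 4** *For all $t\ge0$, $\Pr(N_R>t\tau_R)\le Ce^{-ct^2}$. If $S(f)\le1$, then $\sum_{R\ne\Omega}a_R^2\le C$.*

*Proof.* By (5) and (7), $\sup_R|\Pi_Rg|\le Cr_R^mL_R^{-d/2}\|g\|$. Hence $\sup_R|\Delta_Rg|\le C\tau_R\|g\|$. The supremum over $R$ of an element of $\mathcal P$ is comparable to its maximum over a fixed finite grid in $R$. The tail bound therefore follows from (6).

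For $R\neq\Omega$, the operator $\Delta_R$ annihilates $\mathcal P$. So (7) gives

$$a_R^2\le CL_R^{-2m}\int_{R^+}\big[(f-T_{R^+}f)^2+b^2\big].$$

The terms containing $f$ have bounded sum by (4). For the terms containing $b$, the cubes of $\mathcal T$ that contain $x$ have sides $\rho(x),2\rho(x),\dots$ These terms therefore sum to at most $C\int b^2\rho^{-2m}$, which is bounded by (5). ∎

**Lemma 5** *The function $F_j=\sum_{j(R)=j}\tau_R1_R$ satisfies $\|F_j\|_p\le C2^{-jd/2}W_p$. Moreover, for $R$ of class $j$,*

$$\|\tau_R1_R\|_p\le C2^{-jd/2}\,n(R)^{-1/p}\,W_p.\tag{10}$$

*Proof.* Let $\bar\rho(x)=\max\{r_R:x\in R\in\mathcal T\}$. For $t>0$, the set $\{\bar\rho\ge t\}$ is the disjoint union of the maximal cubes with $r_R\ge t$. At least half of each lies in $\{\rho\ge t\}$. Thus $|\{\bar\rho\ge t\}|\le2|\{\rho\ge t\}|$, and Lemma 3 gives $\|\bar\rho^s\|_p\le CW_p$.

In class $j$ one has $\tau_R=2^{-jd/2}(2^{-j}L_R)^s$, and $2^{-j}L_R\le\bar\rho$ on $R$. The cubes containing a given point have distinct dyadic sides. Summing a geometric series gives $F_j\le C2^{-jd/2}\bar\rho^s$, which proves the first claim.

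Within a class, $\tau_R^p|R|$ increases with $L_R$. Hence $n(R)\tau_R^p|R|\le\|F_j\|_p^p$, which gives (10). ∎

### 3.3 Proof of Theorem 3.1

*Safety.* It is first shown that $N_R\le w_R$ for all $R$, with probability at least $1-\alpha$. By Lemma 4, this fails at $R=\Omega$ with probability at most $\alpha/3$.

List the cubes of one class by decreasing side. The $k$-th has $n(R)\ge k$. So the probability that some $N_R$ exceeds the second entry of (8) is at most

$$\sum_{j\ge0}\sum_{k\ge1}Ce^{-cK^2(1+j+\log k)}\le\alpha/3 .$$

Suppose that $N_R$ exceeds the first entry of (8). Then $N_R>K\tau_R\sqrt{1+j}$, and also

$$\theta_R\ge N_R-D_R>\tau_R.$$

The inequality $\theta_R>\tau_R$ is not random, and it says that $a_R>2^{-jm}$. By Lemma 4 it holds for at most $C4^{jm}$ cubes of class $j$. A union bound over these cubes alone gives probability at most

$$\sum_{j\ge0}C4^{jm}e^{-cK^2(1+j)}\le\alpha/3.$$

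Now assume that $N_R\le w_R$ for all $R$. On a cell $Q$,

$$E-f=(E-T_QE)+(T_Qf-f-T_Qb)+T_Q\eta.\tag{11}$$

By Lemmas 1 and 3, the middle term has absolute value at most $C\rho^s\le K\rho^s$. Since $T_Q=\sum_{R\supset Q}\Delta_R$, the last term has absolute value at most $\sum_{R\supset Q}w_R$. Thus $|E-f|\le u$ everywhere.

*Width.* Write $[X]=(\mathbb E\int|X|^p)^{1/p}$. On a cell $Q$,

$$E-T_QE=(f-T_Qf)+(I-T_Q)(\eta-b).$$

The functional $g\mapsto(g-T_Qg)(x)$ has norm at most $C\rho(x)^s$, and $|f-T_Qf|\le C\rho^s$. By (6) and Lemma 3, the first two terms of (9) contribute at most $CKW_p$ to $[u]$. The same holds for $w_\Omega$, by Lemma 5.

For $R\ne\Omega$, with $j=j(R)$ and $n=n(R)$,

$$w_R\le N_R+K\tau_R\sqrt{1+j}+\mu_R,\qquad\mu_R=\min\big\{\theta_R,\ K\tau_R\sqrt{1+j+\log n}\big\}.$$

Lemma 4 gives $(\mathbb EN_R^p)^{1/p}\le C\tau_R$. Apply Minkowski's inequality at each $x$, and then Lemma 5:

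$$\Big[\sum_R\big(N_R+K\tau_R\sqrt{1+j(R)}\big)1_R\Big]\le CK\sum_j\sqrt{1+j}\,\|F_j\|_p\le CKW_p.\tag{12}$$

The terms $\mu_R$ are of two kinds.

- Suppose $a_R\le n^{-1/(4p)}$. If $n\ge2^{4pjm}$, then $\theta_R=2^{jm}a_R\tau_R\le\tau_R$. Otherwise $\log n\le Cj$. In both cases $\mu_R\le CK\tau_R\sqrt{1+j}$, and these terms are summed as in (12).
- Suppose $a_R>n^{-1/(4p)}$. By (10),
$$\|\mu_R1_R\|_p\le CKW_p\,2^{-jd/2}n^{-1/p}\sqrt{1+j+\log n}\le CKW_p\,n^{-1/(2p)}\le CKW_p\,a_R^2.$$
By Lemma 4, these norms sum to at most $CKW_p$.

Hence $[u]\le CKW_p$.

*The loose case.* If $\Omega$ is loose, then $W_1\ge c_0$, and (1) gives $\sup_\Omega|g|\le CW_1\|g\|$. Take $u=|E-T_\Omega E|+KW_1$, and use (11) with $Q=\Omega$. The middle term is bounded by $CW_1$. As in Lemma 4, $\Pr(\sup|T_\Omega\eta|>tW_1)\le Ce^{-ct^2}$. So the strip is safe. Lemma 1 and (6) give $[E-T_\Omega E]\le C$, and therefore $[u]\le CKW_1\le CKW_p$. This proves (a).

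*Lower bound.* Fix $x$, and put $\delta=1-2\alpha$ and $g=\delta h_x/\sqrt{V_x}$. Then $\|g\|=\delta$, so $S(g)\le1$. By Pinsker's inequality, the distributions of the data under $0$ and under $g$ are within $\delta/2$ in total variation. Under $f=0$, the interval at $x$ therefore contains both $0$ and $g(x)=\delta\sqrt{V_x}$ with probability at least $1-2\alpha-\delta/2=\delta/2$. Thus $\mathbb E_0u(x)\ge\delta^2\sqrt{V_x}/4$. Jensen's inequality and integration prove (b). ∎

Part (a) used only normal-type tail bounds for linear combinations of the $\xi_i$. It therefore holds for any independent errors with $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$ for all real $t$.

## 4 The Case of a Random Surface

Now the data are fixed and the surface is $E+Z$, where $Z$ is the continuous centered Gaussian field with covariance $h_x(y)$. Call a strip *credible* if it contains this whole surface with probability at least $1-\alpha$. Fix $1\le p<\infty$, and define a multiplier and a probability measure by

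$$z(x)=\sqrt{2\log_+\frac{W_p^p}{V_x^{p/2}(\lambda V_x)^{d/(2s)}}},\qquad d\pi=\frac{V_x^{p/2}}{W_p^p}\,dx .$$

**Theorem 4.1** *(a) The strip $E\pm\big(z+C\sqrt{\log(1/\alpha)}\big)\sqrt V$ is credible.*

*(b) The half-width of every credible strip satisfies, for all $t\ge0$,*

$$\pi\{x:u(x)<(z(x)-t)\sqrt{V_x}\}\le Ce^{-ct^2}.$$

*Consequently the infimum of $\|u\|_p$ over credible strips satisfies*

$$\|z\sqrt V\|_p-CW_p\ \le\ \inf\|u\|_p\ \le\ \|z\sqrt V\|_p+C\sqrt{\log(1/\alpha)}\,W_p.$$

*The constants depend only on $d,m,A,p$.*

Three facts about centered Gaussian variables are used.

- *Dudley's bound* [2]. A field on the unit cube with standard deviations at most $1$, and increments of standard deviation at most $|x-y|^\gamma$, has a continuous version whose expected maximum modulus is at most $C(d,\gamma)$.
- *Borell's inequality* [2]. If all variances are at most $1$, the supremum of the modulus exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
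- *Anderson's inequality* [3]. Translating a symmetric convex set does not increase its Gaussian measure.

Put

$$v(x)=V_x^{1/(2s)},\qquad q=sp+d,\qquad r_*=W_p^{p/q},$$

so that $z^2=2q\log_+(r_*/v)$.

**Lemma 6** *Let $Q$ be a dyadic cube for which $U_Q=\{x\in Q:v(x)\ge L_Q\}$ is not empty. Then*

$$\int_QV^{p/2}\ge cL_Q^q,\qquad\mathbb E\sup_{U_Q}\frac{|Z|}{\sqrt V}\le C.$$

*Proof.* Take $x\in U_Q$ and $g=h_x/\sqrt{V_x}$. Then $\|g\|=1$ and $g(x)\ge L_Q^s$. Inequality (2) with $\varepsilon=1/(2\sqrt A)$ gives $\operatorname{avg}_Q|g|\ge cL_Q^s$. Since $|g|\le\sqrt V$, the first claim follows from Jensen's inequality.

The standard deviation of a linear functional of $Z$ is the norm of that functional. Lemma 1 and Dudley's bound therefore give $\mathbb E\sup_Q|Z-T_QZ|\le CL_Q^s$.

The polynomial $T_QZ$ is a linear image of a standard normal vector $\zeta$ of dimension at most $\dim\mathcal P$. Its standard deviation at $x$ is at most $\sqrt{V_x}+CL_Q^s$. By the Cauchy–Schwarz inequality, $|T_QZ(x)|\le|\zeta|(\sqrt{V_x}+CL_Q^s)$. Since $L_Q^s\le\sqrt V$ on $U_Q$, the second claim follows. ∎

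*Proof of Theorem 4.1(a).* Let $L_0$ be the largest dyadic number not exceeding $\min(1,r_*)$, and let $L_k=2^{-k}L_0$. Assign to $x$ the least level $k\ge0$ with $L_k\le v(x)$. Then $x\in U_Q$ for a cube $Q$ of side $L_k$.

By Lemma 6, at most $C(r_*/L_k)^q$ cubes of this side have $U_Q\ne\emptyset$. At level $0$ there are at most $C$ of them, since either $L_0=1$ or $L_0>r_*/2$.

A point of level $k\ge1$ has $v(x)<L_{k-1}$. So $z(x)\ge z_k$, where

$$z_k^2=2q\log(r_*/L_{k-1})\ge2q(k-1)\log2 .$$

Put $z_0=0$. At every level the number of cubes is then at most $Ce^{z_k^2/2}$. For $t\ge1$, Lemma 6 and Borell's inequality show that $|Z|>(z+C+t)\sqrt V$ somewhere with probability at most

$$\sum_{k\ge0}Ce^{z_k^2/2}e^{-(z_k+t)^2/2}\le Ce^{-t^2/2}\sum_{k\ge0}e^{-z_k}\le Ce^{-t^2/2}.$$

Take $t$ to be a large multiple of $\sqrt{\log(1/\alpha)}$. ∎

*Proof of Theorem 4.1(b).* Suppose first that $\Omega$ is loose. Then $r_*\ge c$, so $r_*^{sp}\le CW_p^p$. Where $z>t$ one has $V^{p/2}\le r_*^{sp}e^{-ct^2}$. Thus $\pi\{z>t\}\le Ce^{-ct^2}$, which suffices because $u\ge0$.

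Now let $\Omega$ be tight, and assume without loss of generality that $t\ge1$. Anderson's inequality shows that $|Z|\le u$ on any given finite set with probability at least $1-\alpha$. Since $C(\Omega)$ is separable, countably many of the closed conditions $|Z(x)|\le u(x)$ imply them all. Hence $\Pr(|Z|\le u\text{ on }\Omega)\ge1/2$.

Define $\delta$ by $\delta^{2m}=e^{-(t-1)^2/4}$, and let

$$B=\{x:u(x)<(z(x)-t)\sqrt{V_x},\ \ v(x)\ge\delta\rho(x)\}.$$

By Lemma 3, $\pi\{v<\delta\rho\}\le C\delta^{sp}$. It remains to bound $\pi(B)$, which may be assumed positive.

For $x\in B$, let $I_x$ be the indicator of the event $|Z(x)|>(z(x)-t)\sqrt{V_x}$, and let $P(x)=\mathbb EI_x$. On $B$ one has $z>t$, so

$$P(x)\ge\tfrac12e^{-(z-t+1)^2/2}\ge\tfrac12e^{-z^2/2}e^{(t-1)^2/2}.$$

By the definition of $z$, it follows that on $B$,

$$\frac{d\pi}{P}\le2e^{-(t-1)^2/2}\,v^{-d}\,dx.\tag{13}$$

Consider $X=\int_BI_xP(x)^{-1}d\pi(x)$. Its mean is $\pi(B)$, and it vanishes whenever $|Z|\le u$ on $\Omega$.

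Let $\kappa(x,y)$ be the correlation of $Z(x)$ and $Z(y)$. Normalized Hermite polynomials of degree $k$ in the two standardized variables have covariance $\kappa^k$, and those of different degrees are uncorrelated. The indicators are even functions, so only even $k\ge2$ contribute. Hence

$$\operatorname{Cov}(I_x,I_y)\le\kappa(x,y)^2\sqrt{P(x)P(y)}.$$

The inequality $2/\sqrt{P(x)P(y)}\le1/P(x)+1/P(y)$ and symmetry give

$$\operatorname{Var}X\le\int_B\int_B\kappa(x,y)^2\,\frac{d\pi(y)}{P(y)}\,d\pi(x).$$

Here $\kappa(x,y)^2=g(y)^2v(y)^{-2s}$, where $g=h_x/\sqrt{V_x}$ has norm $1$. By (13) and (5), the inner integral is at most

$$2e^{-(t-1)^2/2}\,\delta^{-2m}\int g^2\rho^{-2m}\le Ce^{-(t-1)^2/4}.$$

Chebyshev's inequality now gives

$$\tfrac12\le\Pr(X=0)\le\frac{\operatorname{Var}X}{\pi(B)^2}\le\frac{Ce^{-(t-1)^2/4}}{\pi(B)}.$$

This proves (b). Integrating the tail bound gives $\|(z\sqrt V-u)_+\|_p\le CW_p$. Together with (a), this yields the last statement of the theorem. ∎

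## 5 The Case of a Regular Grid

Let the sample points be the centers of $l=n^d$ equal subcubes. Let $\sigma_i=\lambda=1$, let $l$ be large, and put $\beta=l^{-1/(2m)}$.

A cube of side $\beta$ in $\Omega$ contains a regular grid of about $l\beta^d=\beta^{-2s}$ points, and this number tends to infinity. The supremum of an element of $\mathcal P$ on the cube is thus at most $C$ times its root mean square on these points. With Lemma 1 this gives $V_x\le C\beta^{2s}$. A bump of height $\beta^s$ and radius $\beta$ gives the reverse bound. So $\sqrt{V_x}\asymp\beta^s$ everywhere, and $z^2=(d/m)\log l+O(1)$.

The variance does not depend on the readings, but the width (9) does. The next result shows that this dependence cannot be avoided, and that Theorem 3.1(a) fails for $p=\infty$.

**Theorem 5.1** *On this grid, for $l$ sufficiently large in terms of $d,m,A,\alpha$, every safe strip satisfies*

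$$\mathbb E_0\sup u\ge c(1-2\alpha)(\log l)^{s/(2m)}\beta^s.$$

*If $u$ does not depend on the data, then $\|u\|_1\ge c(\log l)^{s/(2m)}\beta^s$.*

*Proof.* Let $r$ be a dyadic number within a factor $2$ of $\varepsilon(\log l)^{1/(2m)}\beta$. For the dyadic cubes of side $r$ put $g_Q=c_1r^s\chi_Q$. By (3), $c_1$ can be chosen so that $S(g_Q)\le1$. Also $\sum_ig_Q(x_i)^2\le C\varepsilon^{2m}\log l$.

Let $J$ be a fixed family containing at least half of these cubes. The supports of the $g_Q$ are disjoint. So the $\chi^2$ divergence of the uniform mixture of their data distributions from that of $f=0$ is at most $2r^dl^{C\varepsilon^{2m}}$. For small fixed $\varepsilon$ this tends to $0$.

Let $H$ be the event that $u<c_1r^s/2$ at some point of $Q'$, for every $Q\in J$. If $H$ occurs and the strip contains the zero function, then it contains no $g_Q$ with $Q\in J$. This joint event has probability at most $\alpha$ under the mixture, and hence at most $\alpha+o(1)$ under $f=0$. Therefore $\Pr_0(H)\le2\alpha+o(1)$.

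Taking $J$ to be all the cubes proves the first claim. If $u$ is not random, $H$ must be false for every such $J$. Then $u\ge c_1r^s/2$ throughout $Q'$ for at least half of the cubes, which proves the second claim. ∎

For the thin plate ($m=d=2$) on this grid, the least volumes have the following orders.

| Requirement | Least volume |
|---|---|
| Each height covered separately | $l^{-1/4}$ |
| Safe, width may depend on the data | $l^{-1/4}$ |
| Safe, width fixed in advance | at least $l^{-1/4}(\log l)^{1/4}$ |
| Credible | $l^{-1/4}(\log l)^{1/2}$ |

## 6 Active Interpolation

The criterion used in [13] for placing sample points is $\int V_x\,dx=W_2^2$. Theorem 3.1 gives it a meaning that does not require the surface to be random.

**Theorem 6.1** *Fix $S$, $\lambda$ and any family of sample sets, with their noise levels, for which $\|\cdot\|$ is a norm. Suppose that one member minimizes $\int V_x\,dx$. Measure a strip by*

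$$\sup_{\lambda S(f)\le1}\mathbb E_f\int u^2.$$

*Then the strip of Theorem 3.1 for that member is within a factor $C\log(1/\alpha)/(1-2\alpha)^4$ of every safe strip for every member of the family.*

*Proof.* With $p=2$, apply Theorem 3.1(a) to the minimizer and Theorem 3.1(b) to its competitor. ∎

The family may express forbidden regions, a budget, or samples that have already been taken. Theorem 3.1 also applies to any set of points chosen one at a time from the variance map, since that map does not depend on the readings. Sampling rules that use the readings are not covered, and no attempt has been made to optimize the constants.

## References

[1] R. A. Adams. *Sobolev Spaces.* Academic Press, 1975.

[2] R. J. Adler and J. E. Taylor. *Random Fields and Geometry.* Springer, 2007.

[3] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

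[4] P. J. Bickel and M. Rosenblatt. On some global measures of the deviations of density function estimates. *Annals of Statistics*, 1:1071–1095, 1973.

[5] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7:345–356, 1973.

[6] T. T. Cai, M. G. Low, and Z. Ma. Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.*, 109:1054–1070, 2014.

[7] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

[8] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[9] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 95:21–31, 1985.

[10] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34:441–463, 1980.

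[11] C. Fefferman. The uncertainty principle. *Bull. Amer. Math. Soc.*, 9:129–206, 1983.

[12] J. Freyberger and Y. Rai. Uniform confidence bands: characterization and optimality. *Journal of Econometrics*, 204:119–130, 2018.

[13] D. Keren and M. Werman. Variations on regularization. In *International Conference on Pattern Recognition*, 1990.

[14] A. Lederer, J. Umlauft, and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. In *NeurIPS*, 2019.

[15] M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554, 1997.

[16] J. Sun and C. R. Loader. Simultaneous confidence bands for linear regression and smoothing. *Annals of Statistics*, 22:1328–1345, 1994.

[17] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. In *NeurIPS*, 2021.

[18] G. Wahba. Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. Royal Statist. Soc. B*, 45:133–150, 1983.

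[19] F. Yang, Y. Han, W. Liu, and I. Hall. Bayesian simultaneous credible bands for polynomial regression. arXiv:2606.28015, 2026.
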